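\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\def\CQ{\mathcal{Q}}
\def\CR{\mathcal{R}}
\def\CB{\mathcal{B}}
\def\CH{\mathcal{H}}
\def\CM{\mathcal{M}}
\def\Net{\mathcal{N}}
\def\MC{\operatorname{MC}}
\def\tr{\operatorname{tr}}
\def\rank{\operatorname{rank}}
\def\C{\mathbb{C}}
\def\Ex{\mathbb{E}}

\begin{document}

\title{Rate and Success Probability in\\ Pure-State Entanglement Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cui, Ji, Yu and Zeng proved that the regularized tensor network capacity of a network of maximally entangled pairs equals its min-cut. That capacity is the rate of protocols with one sink and no constraint on the success probability. We extend the theorem to links carrying arbitrary finite-dimensional multipartite pure states, with one source, any number of sinks, and a prescribed exponent of the success probability. The rate region for exact conversion into maximally entangled source--sink pairs has a single-letter description. Cuts are replaced by real potentials on the vertices, and each link contributes a term computed from Schatten norms of its matrix product representations. For one sink, we also show that ordinary cuts suffice when the failure probability must be exponentially small or zero. These trade-offs had been determined for general pure states only with one sink and at most one helper.
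\end{abstract}

\section{Introduction}
\label{sec:intro}

The purpose of a quantum repeater network is to turn the entanglement on its links into entanglement between distant users, by local operations and classical communication (LOCC). Cui, Ji, Yu and Zeng~\cite{CJYZ} studied networks $\Net$ in which each edge $e$ of a graph carries a maximally entangled state $\Phi_{d_e}$ of dimension $d_e$. Their main result \cite[Theorem~5]{CJYZ} is
\begin{equation}
\label{eq:source}
\CR(\Net)=\MC(\Net).
\end{equation}
Here $\CR$ is the regularized maximal rank of the tensor network, and $\MC$ is the least product of the $d_e$ across a cut between source and sink. They also noted that a choice of tensors is a postselected LOCC protocol.

We ask what replaces (\ref{eq:source}) when the links carry other pure states, when the probability of the postselection is taken into account, and when several sinks are served at once.

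\begin{definition}
A network $\Net$ consists of a finite vertex set $V$, a source $s\in V$, and a finite family $E$ of subsets of $V$, called links. The vertices of a link $e$ share an arbitrary finite-dimensional pure state $\psi_e$. We write $\psi=\bigotimes_e\psi_e$.

Given a sink $t\neq s$, the other vertices are called helpers. Let $\CQ_1(\Net)$ be the largest $d$ such that LOCC creates $\Phi_d$ between $s$ and $t$ with certainty. Let $\CR_1(\Net)$ be the largest Schmidt rank left between $s$ and $t$ after each helper is contracted with a tensor. The capacities $\CQ(\Net)$ and $\CR(\Net)$ are the limits of the $n$th roots of these numbers for $\psi^{\otimes n}$.
\end{definition}

Equivalently, $\CR_1(\Net)$ is the largest $d$ for which $\Phi_d$ can be created with positive probability. Thus $\CQ$ and $\CR$ are two extremes, and the next definition covers the range between them. For positive integers $k=(k_v)_{v\ne s}$, let $\Sigma_k$ be the state in which $s$ shares $\Phi_{k_v}$ with every $v\neq s$. All conversions are exact and heralded, and $\log$ has base~$2$.

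\begin{definition}
\label{def:ach}
Let $r\ge0$ and $R=(R_v)_{v\neq s}\ge0$. The pair $(r,R)$ is achievable if, for every $\delta>0$ and all large $n$, LOCC converts $\psi^{\otimes n}$ into some $\Sigma_k$ with all $k_v\ge2^{n(R_v-\delta)}$, with probability at least $2^{-n(r+\delta)}$.

For one sink $t$, let $\log\CR(\Net,r)$ be the supremum of $R_t$ over achievable pairs $(r,R)$. Let $\log\CQ(\Net,r)$ be the supremum of the rates $R_t$ such that, for all large $n$, some $\Phi_d$ with $d\ge2^{nR_t}$ can be created between $s$ and $t$ with \emph{failure} probability at most $2^{-nr}$.
\end{definition}

Repeating a block protocol shows that
\begin{equation}
\label{eq:limit}
\CR(\Net)=\lim_{r\to\infty}\CR(\Net,r).
\end{equation}

Several cases are known. For maximally entangled pairs, the one-shot version of (\ref{eq:source}) can fail~\cite{CFSSM}, but it holds after multiplying all dimensions by a suitable integer~\cite{Yu}. A min-cut theorem also holds for GHZ links~\cite{VC}. For arbitrary pure states and vanishing error, the rate for one sink is the least entropy of a cut~\cite{SVW,HOW}, and the region for many sinks is given by entanglement combing~\cite{YE}. With one helper and no constraint on the probability, $\CR$ was determined in~\cite{CLZ}. For more helpers, an abstract dual description and upper bounds appear in~\cite{ALP,BCFLN}; see also~\cite{VZ}.

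The dependence on $r$ was found for two parties by Hayashi et al.~\cite{HKMMW}. The work closest to ours is that of Vrana~\cite{Vrana25}, who solved the case of one sink and one helper using the entanglement measures of~\cite{Vrana23}. He left the case of more helpers as an open problem.

This work solves that problem for exact conversions. Theorem~\ref{th:main} determines all achievable pairs $(r,R)$ of every network, and it contains (\ref{eq:source}) as a special case. Theorem~\ref{th:direct} determines $\CQ(\Net,r)$ and $\CQ(\Net)$.

\section{The potential upper bound}
\label{sec:upper}

We write $\rho_C$ for the reduced state on a vertex set $C$, $H$ for the von Neumann entropy, and $H_\alpha(\rho)=\frac1{1-\alpha}\log\tr\rho^\alpha$. The Schatten (quasi-)norms are $\|B\|_p=(\tr|B|^p)^{1/p}$ for $p>0$, and $\|B\|=\|B\|_\infty$ is the operator norm. We read $2/0$ as $\infty$. H\"older's inequality~\cite{Bhatia} states that
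\begin{equation}
\label{eq:holder}
\|AB\|_{2/(\beta+\gamma)}\le\|A\|_{2/\beta}\|B\|_{2/\gamma}\qquad(\beta,\gamma\ge0).
\end{equation}
Every matrix has a factorization that attains equality, obtained by splitting its singular values.

The following objects replace cuts and their values.

\begin{definition}
\label{def:gamma}
A potential is a function $h:V\to[0,\infty)$ with $h(s)=0$. Let $\phi$ be a pure state on some of the vertices, with local spaces $\CH_v$. List these vertices as $v_0,\dots,v_\ell$ by increasing $h$, breaking ties by a fixed order of $V$ that starts with $s$. Put $\gamma_j=h(v_j)-h(v_{j-1})$.

A factorization of $\phi$ is a matrix product representation
\[
\phi=B_\ell\cdots B_1B_0,\qquad B_j:W_j\to\CH_{v_j}\otimes W_{j+1},
\]
where the bonds $W_j$ are finite-dimensional Hilbert spaces, $W_0=W_{\ell+1}=\C$, and identity factors are omitted. We set
\begin{equation}
\label{eq:gamma}
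\Gamma_h(\phi)=\inf\ \log\Big(\|B_0\|_2^2\prod_{j=1}^{\ell}\|B_j\|_{2/\gamma_j}^2\Big),
\end{equation}
where the infimum is over factorizations. The logarithm is called the cost of the factorization.
\end{definition}

Since $\|\cdot\|\le\|\cdot\|_p$, we have $\Gamma_h\ge0$. We will see that it suffices to use bonds whose dimensions are the Schmidt ranks of $\phi$. So (\ref{eq:gamma}) is a finite-dimensional problem about one copy of $\phi$. Related R\'enyi-type measures for weighted families of cuts were defined by regularization in~\cite{BV}, and a single-copy formula for weights on individual parties appears in~\cite{ASR}.

Our main result is the following theorem.

\begin{theorem}
\label{th:main}
For any network $\Net$, a pair $(r,R)\ge0$ is achievable if and only if every potential $h$ satisfies
\begin{equation}
\label{eq:main}
\sum_{v\ne s}h(v)R_v\le r+\sum_{e\in E}\Gamma_h(\psi_e).
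\end{equation}
The right side is convex in $h$. In particular,
\begin{equation}
\label{eq:onesink}
\log\CR(\Net,r)=\inf_{h:\,h(t)>0}\frac{r+\sum_e\Gamma_h(\psi_e)}{h(t)}.
\end{equation}
\end{theorem}

In this section we prove that (\ref{eq:main}) is necessary. The rest is proved in Sec.~\ref{sec:achieve}.

\begin{lemma}
\label{lm:basic}
(a) Adding a vertex with a one-dimensional space does not change $\Gamma_h(\phi)$.

(b) $\Gamma_h(\phi\otimes\phi')\le\Gamma_h(\phi)+\Gamma_h(\phi')$.

(c) If $h$ is constant on the vertices of $\phi$, then $\Gamma_h(\phi)=0$. If it takes two values there, with difference $\gamma>0$ and the lower one on $C$, then $\Gamma_h(\phi)=\gamma H_{1/(1+\gamma)}(\rho_C)$.
\end{lemma}

\begin{IEEEproof}
(a) Let $v_j$ be the new vertex in the enlarged list. If it is neither first nor last, apply (\ref{eq:holder}) and its equality case to $B_{j+1}B_j$. Otherwise, absorbing $B_j$ into its neighbor does not raise the cost, and conversely we may take $B_j=1$.

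(b) By (a), both states may be placed on all of $V$. Take tensor products of factorizations and use multiplicativity of Schatten norms.

(c) For constant $h$, take $B_0=\phi$ and let the other factors be identity maps. In the second case let $\gamma_j=\gamma$, and put $B=B_\ell\cdots B_j$ and $\chi=B_{j-1}\cdots B_0$. Viewing $\phi$ and $\chi$ as matrices across $C$, the cost is at least
\[
\log\big(\|B\|_{2/\gamma}^2\|\chi\|_2^2\big)\ge\log\|\phi\|_{2/(1+\gamma)}^2=\gamma H_{1/(1+\gamma)}(\rho_C).
\]
For equality, choose $B,\chi$ attaining (\ref{eq:holder}), set $B_0=\chi$ and $B_j=B$, and let the other factors be identity maps.
\end{IEEEproof}

By Lemma~\ref{lm:basic}(b), the necessity of (\ref{eq:main}) follows from the next one-shot bound, applied to $\psi^{\otimes n}$.

\begin{lemma}
\label{lm:converse}
If LOCC converts a pure state $\phi$ on $V$ into $\Sigma_k$ with probability $p>0$, then for every potential $h$,
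\begin{equation}
\log p+\sum_{v\ne s}h(v)\log k_v\le\Gamma_h(\phi).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Here $v_0=s$. Put $\kappa_j=\prod_{i\ge j}k_{v_i}$, so that $\sum_j\gamma_j\log\kappa_j=\sum_vh(v)\log k_v$. Take a factorization of cost $g$. For $j\ge1$ write $B_j=B_j'+B_j''$, where $B_j'$ keeps the $\lfloor\kappa_j/2\ell\rfloor$ largest singular values. Then
\[
\|B_j''\|\le(2\ell/\kappa_j)^{\gamma_j/2}\|B_j\|_{2/\gamma_j}.
\]
We have $\phi=\phi''+\sum_{j=1}^\ell\phi_j$, where
\begin{align*}
\phi''&=B_\ell''\cdots B_1''B_0,\\
\phi_j&=B_\ell\cdots B_{j+1}B_j'B_{j-1}''\cdots B_1''B_0.
\end{align*}
The vector $\phi_j$ has Schmidt rank at most $\kappa_j/2\ell$ across $\{v_0,\dots,v_{j-1}\}$, and $\|\phi''\|^2\le2^g\prod_j(2\ell/\kappa_j)^{\gamma_j}$.

The successful branches of the protocol have product Kraus operators $A_o$ with $\sum_oA_o^\dagger A_o\le I$, $A_o\phi=z_o\Sigma_k$ and $\sum_o|z_o|^2=p$. The outputs of $v_1,\dots,v_{j-1}$ have total dimension $\kappa_1/\kappa_j$. Hence $A_o\phi_j$ has Schmidt rank at most $\kappa_1/2\ell$ across $\{s\}$, and $\sum_jA_o\phi_j$ has rank at most $\kappa_1/2$ there. Across $\{s\}$, the state $\Sigma_k$ is maximally entangled of rank $\kappa_1$. The Eckart--Young theorem therefore gives $\|A_o\phi''\|^2\ge|z_o|^2/2$. Summing over $o$,
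\[
p\prod_j\kappa_j^{\gamma_j}\le2\,(2\ell)^{h(v_\ell)}\,2^g .
\]
Apply this to $n$ independent runs and the $n$th tensor power of the factorization. Taking $n$th roots and letting $n\to\infty$ removes the constant.
\end{IEEEproof}

\section{One-shot protocols that rarely fail}
\label{sec:direct}

We now fix one sink $t$. A cut is a set $C\subset V$ with $s\in C$ and $t\notin C$. The result of this section will also supply the initial entanglement needed in Sec.~\ref{sec:achieve}.

We use three known results. By Nielsen's theorem~\cite{Nielsen}, a bipartite pure state with reduced state $\rho$ yields $\Phi_d$ with certainty if and only if $\|\rho\|\le1/d$. By Mirsky's inequality~\cite{Bhatia}, for $p\ge1$ the $\ell_p$ distance between the ordered singular values of $A$ and $B$ is at most $\|A-B\|_p$. Finally, let $A_a$ be $d_1\times d_2$ matrices with $\|\sum A_aA_a^\dagger\|\le x$ and $\|\sum A_a^\dagger A_a\|\le x$. For independent uniform signs $\xi_a$, \cite[Theorem~1.5]{Tropp} gives
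\begin{equation}
\label{eq:tropp}
\Pr\Big[\big\|\textstyle\sum_a\xi_aA_a\big\|^2>ux\Big]\le(d_1+d_2)e^{-u/2}.
\end{equation}

Let $\Delta(\rho,x)$ be the sum of the eigenvalues of $\rho$ that exceed $x$. As in~\cite{SVW}, we remove the helpers one at a time by random measurements. Here we must control every outcome.

\begin{lemma}
\label{lm:direct}
Let $\phi$ be a pure state of total dimension $D$ on $s$, $t$ and $m$ helpers. Put $\Lambda=128\ln(2^{m+2}D^3)$. For every $d$, LOCC creates $\Phi_d$ between $s$ and $t$ with failure probability at most
\begin{equation}
\label{eq:fail}
2\cdot4^m\sum_{\text{cuts }C}\Delta\Big(\rho_C,\frac1{2d\Lambda^m}\Big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $u=\Lambda/64$, and fix $x>0$ and a helper $v$. In a Schmidt basis of $v$, write $\phi=\sum_{a=1}^{b}|a\rangle\otimes\phi_a$ with orthogonal $\phi_a$. Let $\phi[z]=\sum_az_a\phi_a$, and use the same notation for other vectors. Note that $\|\phi[\xi]\|_2=1$ for every sign vector $\xi$.

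Let $C$ be a cut of $V\setminus\{v\}$, with complement $\bar C$ in that set. Obtain $\phi^C$ from $\phi$ by projecting $C$ and $\bar C$ onto the eigenspaces of $\rho_C$ and $\rho_{\bar C}$ with eigenvalues at most $x$. The reduced operators of $\phi^C$ on $C$ and $\bar C$ have norm at most $x$. In particular $\|\phi^C\|_2^2\le Dx$. Also,
\begin{equation}
\label{eq:smooth}
\|\phi-\phi^C\|_2^2\le\Delta(\rho_C,x)+\Delta(\rho_{C\cup\{v\}},x).
\end{equation}
Call $\xi$ good if, for every $C$, the vector $\phi^C[\xi]$ has operator norm at most $\sqrt{ux}$ as a matrix across $C$. By (\ref{eq:tropp}), a uniform $\xi$ is bad with probability at most $1/(2D^2)$.

Hence $A=\Ex[1_{\rm good}\,\xi\xi^T]$ satisfies $\|I-A\|\le1/(2D)$, and $z=A^{-1/2}\xi$ satisfies $\|z-\xi\|_2\le1/(2\sqrt D)$. The operators $2^{-b/2}z^T$, for good $\xi$ only, form a complete measurement. The helper performs it.

For every outcome we have $\|\phi[z]\|_2\ge1/2$ and
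\[
\|\phi^C[z]\|\le\sqrt{ux}+\sqrt x/2\le2\sqrt{ux}.
\]
So the normalized remaining state is $\chi+\chi'$, where $\chi=\phi^C[z]/\|\phi[z]\|_2$ has operator norm at most $\frac12\sqrt{\Lambda x}$. The average of $\|\chi'\|_2^2$ over the outcomes is $\|\phi-\phi^C\|_2^2$. By Mirsky's inequality, the new reduced state $\rho_C'$ satisfies $\Delta(\rho_C',\Lambda x)\le4\|\chi'\|_2^2$.

By (\ref{eq:smooth}), removing $v$ and multiplying the threshold by $\Lambda$ multiplies the expected sum of $\Delta$ over all cuts by at most $4$. Start with $x=1/(2d\Lambda^m)$ and remove all helpers, keeping the same $\Lambda$. We reach a bipartite state for which $\Delta=\Delta(\rho,1/2d)$ has expectation at most half of (\ref{eq:fail}).

If $\Delta>1/2$, declare failure. Otherwise $s$ projects onto the eigenvalues at most $1/2d$. This fails with probability $\Delta$, and on success Nielsen's theorem applies. In both cases the failure probability is at most $2\Delta$.
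\end{IEEEproof}

\begin{theorem}
\label{th:direct}
For any network with one sink and any $r>0$,
\begin{align}
\CQ(\Net)&=\min_{\text{cuts }C}\|\rho_C\|^{-1},\label{eq:zero}\\
\log\CQ(\Net,r)&=\min_{\text{cuts }C}\ \sup_{\alpha>1}\Big[H_\alpha(\rho_C)-\frac r{\alpha-1}\Big].\label{eq:rel}
\end{align}
\end{theorem}

\begin{IEEEproof}
A network protocol is a bipartite protocol across each cut. For two parties, (\ref{eq:zero}) follows from Nielsen's theorem and (\ref{eq:rel}) is proved in~\cite{HKMMW}. This gives the upper bounds.

Apply Lemma~\ref{lm:direct} to $\psi^{\otimes n}$, so that $\Lambda=O(n)$. The bound (\ref{eq:fail}) vanishes when $2d\Lambda^m\le\min_C\|\rho_C\|^{-n}$, which proves (\ref{eq:zero}). For (\ref{eq:rel}), take $d=\lceil2^{nR_t}\rceil$ with $R_t\ge0$ below the right side. For each cut choose $\alpha>1$ with $(\alpha-1)(H_\alpha(\rho_C)-R_t)>r$. Since $\Delta(\rho^{\otimes n},x)\le x^{1-\alpha}(\tr\rho^\alpha)^n$, the bound (\ref{eq:fail}) is $o(2^{-nr})$.
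\end{IEEEproof}

\section{Achieving the potential bound}
\label{sec:achieve}

We first let the parties borrow entanglement, as in state merging~\cite{HOW} and combing~\cite{YE}.

\begin{definition}
Let $\CB(\psi)$ be the set of real pairs $(r,R)$ with the following property. For every $\delta>0$ and all large $n$, there are $k,k'$ with all $k_v'/k_v\ge2^{n(R_v-\delta)}$ such that LOCC converts $\psi^{\otimes n}\otimes\Sigma_k$ into $\Sigma_{k'}$ with probability at least $2^{-n(r+\delta)}$.
\end{definition}

This set is closed, contains $(0,0)$, and lies in the half-space $r\ge0$. It is convex by time sharing, and it is preserved by raising $r$ or lowering any $R_v$. We will find points of $\CB(\psi)$ arbitrarily close to each hyperplane in (\ref{eq:main}).

\subsection{Balanced factorizations}

Fix a potential $h$, and list all of $V$ as $v_0=s,v_1,\dots,v_\ell$ as in Definition~\ref{def:gamma}. Consider a factorization
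\begin{equation}
\label{eq:bal}
\psi=c\,U_\ell\rho_\ell^{\gamma_\ell/2}\cdots U_1\rho_1^{\gamma_1/2}U_0,
\end{equation}
where $c>0$, each $U_j:W_j\to\CH_{v_j}\otimes W_{j+1}$ is an isometry, and each $\rho_j$ is a positive definite density operator on $W_j$. Its cost is $\log c^2$. We call it \emph{balanced} if
\begin{equation}
\label{eq:flow}
\rho_{j+1}=\tr_{\CH_{v_j}}U_j\rho_jU_j^\dagger\qquad(0\le j\le\ell),
\end{equation}
where $\rho_0=\rho_{\ell+1}=1$. We obtain this condition by minimizing over changes of basis on the bonds. This is the method of Kempf and Ness~\cite{KN}, which was applied to tensor networks with Euclidean norms in~\cite{MCF}.

\begin{lemma}
\label{lm:balanced}
If all $\gamma_j>0$, then $\psi$ has a balanced factorization in which $\dim W_j$ is its Schmidt rank across $\{v_0,\dots,v_{j-1}\}$.
\end{lemma}

\begin{IEEEproof}
Successive Schmidt decompositions give factorizations with these bond dimensions. Normalize them so that $\|B_j\|_{2/\gamma_j}=1$ for $j\ge1$. By compactness, one of them minimizes $c=\|B_0\|_2$. Every $B_j$ is injective, since otherwise a Schmidt rank would be smaller than $\dim W_j$. The polar decompositions $B_j=U_j\rho_j^{\gamma_j/2}$ and $B_0=cU_0$ give (\ref{eq:bal}).

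Let $j<\ell$ and let $Y$ be Hermitian on $W_{j+1}$. Replacing $B_j$ by $e^{xY}B_j$ and $B_{j+1}$ by $B_{j+1}e^{-xY}$ preserves $\psi$. At $B=U\rho^{\gamma/2}$, the differential of
\[
\ln\|B\|_{2/\gamma}^2=\gamma\ln\tr(B^\dagger B)^{1/\gamma}
\]
is $\tr[\rho^{1-\gamma}\,d(B^\dagger B)]$. Stationarity of the cost at $x=0$ thus reads
\[
2\tr(YU_j\rho_jU_j^\dagger)-2\tr(Y\rho_{j+1})=0.
\]
For $j=0$, differentiating $\ln\|B_0\|_2^2$ gives the same first term. Since $Y$ is arbitrary, (\ref{eq:flow}) follows. For $j=\ell$ it is automatic.
\end{IEEEproof}

\subsection{Passing through a bond}

Without the factors $\rho_j^{\gamma_j/2}$ in (\ref{eq:bal}), we could merge $v_1,v_2,\dots$ into the source in turn. These factors act on the bonds, which no vertex holds, and on $n$ copies they can amplify merging errors exponentially. The next lemma shows that a good approximation nevertheless survives below the amplified operator.

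\begin{lemma}
\label{lm:filter}
Let $\omega$ be a positive definite density operator and $0<a\le b$. Suppose that the eigenvalues of $\omega$ outside $[a,b]$ sum to at most $\varepsilon$, and that $Y\ge0$ satisfies $\|Y-\omega\|_1\le\varepsilon$. For every $\gamma\ge0$ there is $Y'\ge0$ with
\[
\omega^{\gamma/2}Y\omega^{\gamma/2}\ge\frac{a^{1+\gamma}}{4b}\,Y',\qquad\|Y'-\omega\|_1\le7\sqrt\varepsilon .
\]
\end{lemma}

\begin{IEEEproof}
If $\varepsilon>1$, take $Y'=0$. Otherwise we proceed in four steps.

1. Let $P_0$ project onto the eigenvalues of $Y$ that are at least $a/2$. The function $g(y)=\max(0,\min(y,a-y))$ is $1$-Lipschitz. By Mirsky's inequality,
\[
\tr Y(I-P_0)\le\tr g(Y)\le\tr g(\omega)+\varepsilon\le2\varepsilon .
\]
Thus $\tr\omega(I-P_0)\le3\varepsilon$.

2. Let $\Pi$ project onto the eigenvalues of $\omega$ that are at least $a$. Let $P\le P_0$ project onto the eigenvalues of $P_0\Pi P_0$ that are at least $1/2$. Then
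\begin{equation}
\label{eq:two}
Y\ge\tfrac a2P,\qquad P\omega^\gamma P\ge a^\gamma P\Pi P\ge\tfrac12a^\gamma P.
\end{equation}
The singular value decomposition of $P_0\Pi$ shows that $\Pi P\Pi$ arises from $\Pi P_0\Pi$ by setting the eigenvalues below $1/2$ to zero. Hence $\Pi(I-P)\Pi\le2\Pi(I-P_0)\Pi$. Since $\Pi\omega\Pi\le\omega$, we get $\tr\omega(I-P)\le\varepsilon+6\varepsilon$.

3. Let $P(x)$ project onto the range of $\omega^xP$. We claim that $\tr\omega P(x)$ is nondecreasing. The computation is the one familiar from double-bracket flows~\cite{Brockett}. Write $P(x)=F(F^\dagger F)^{-1}F^\dagger$ with $F=\omega^xF_0$, where the columns of $F_0$ are a basis of the range of $P$. With $L=\ln\omega$, differentiation gives
\[
\dot P(x)=LP(x)+P(x)L-2P(x)LP(x).
\]
In an eigenbasis of $\omega$, using $P(x)_{ii}=\sum_j|P(x)_{ij}|^2$,
\[
\tr\omega\dot P(x)=\sum_{i,j}(\omega_i-\omega_j)\ln\frac{\omega_i}{\omega_j}\,|P(x)_{ij}|^2\ge0 .
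\]
So $P'=P(\gamma/2)$ satisfies $\tr\omega(I-P')\le7\varepsilon$.

4. The operators $\omega^{\gamma/2}P\omega^{\gamma/2}$ and $P\omega^\gamma P$ have the same nonzero eigenvalues. By (\ref{eq:two}), $\omega^{\gamma/2}Y\omega^{\gamma/2}\ge\frac14a^{1+\gamma}P'$. Let $\omega'$ be $\omega$ with its eigenvalues above $b$ set to zero, and put $Y'=P'\omega'P'\le bP'$. The gentle measurement inequality $\|\omega-P'\omega P'\|_1\le2\sqrt{\tr\omega(I-P')}$ gives $\|Y'-\omega\|_1\le\varepsilon+2\sqrt{7\varepsilon}\le7\sqrt\varepsilon$.
\end{IEEEproof}

\subsection{The protocol}

A \emph{sign matrix} $M$ with $k$ rows has independent uniform entries $\pm k^{-1/2}$. Since $\Ex M^\dagger M=I$, its possible values, divided by the square root of their number, form a measurement. Success probabilities can therefore be computed as uniform averages over $M$ of squared norms. Splitting a Hermitian $Z$ into positive and negative parts shows that
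\begin{equation}
\label{eq:contract}
\Ex\|MZM^\dagger\|_1\le\|Z\|_1,
\end{equation}
also when $M$ acts on only one tensor factor.

Let $\pi_k$ be the maximally mixed state of dimension $k$. Part (a) below is a version of the decoupling estimate of~\cite{HOW}.

\begin{lemma}
\label{lm:sign}
Let $X\ge0$ act on $A\otimes W$, let $X_W=\tr_AX$, and let $M$ be a sign matrix with $k$ rows acting on $A$.

(a) $\Ex\|MXM^\dagger-\pi_k\otimes X_W\|_1\le\sqrt{2k\rank(X_W)\tr X^2}$.

(b) Let $\dim A=qk$ with $q\ge1$. Then
\[
\|MXM^\dagger\|\le u\max(\|X\|,\|X_W\|/k)
\]
except with probability at most $2\dim(A\otimes W)e^{-u/2}$. Also $MM^\dagger\ge\frac q2I$, except with probability at most $ke^{-q/8}$.
\end{lemma}

\begin{IEEEproof}
Write $M_{ia}=\xi_{ia}/\sqrt k$ and $X=\sum|a\rangle\langle b|\otimes X_{ab}$.

(a) The difference is
\[
\frac1k\sum_{(i,a)\ne(j,b)}\xi_{ia}\xi_{jb}\,|i\rangle\langle j|\otimes X_{ab}.
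\]
Products of signs for distinct unordered pairs are orthonormal. So the expected squared $2$-norm is at most $2\tr X^2$. The rank is at most $k\rank(X_W)$, and Cauchy--Schwarz gives the claim.

(b) Apply (\ref{eq:tropp}) to $MX^{1/2}=\sum\xi_{ia}k^{-1/2}|i\rangle\langle a|X^{1/2}$. Its two variance operators are $\pi_k\otimes X_W$ and $X$. Next, $MM^\dagger$ is a sum of independent rank-one projectors on $\C^k$ with mean $qI$. For such a sum, the matrix Chernoff bound \cite[Theorem~1.1]{Tropp} gives $\Pr[\lambda_{\min}\le q/2]\le ke^{-q/8}$.
\end{IEEEproof}

\begin{lemma}
\label{lm:protocol}
Let (\ref{eq:bal}) be balanced and put $S_j=H(\rho_j)$. Then $\CB(\psi)$ contains the pair
\begin{equation}
\label{eq:point}
r=\sum_{j=1}^\ell\gamma_jS_j-\log c^2,\qquad R_{v_j}=S_j-S_{j+1}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix $\delta>0$. Call a quantity \emph{negligible} if it decays exponentially in $n$. Let $K=(\max_j\dim W_j)^n$ and $q=\lceil2^{n\delta}\rceil$. The vertex $v_j$ borrows from $s$ a pair of dimension
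\[
k_j=\big\lceil qK\,2^{-n(S_j-S_{j+1}-3\delta)}\big\rceil .
\]
It will end with a pair of dimension $K$. The number being rounded is at least $1$, so $K/k_j\ge\frac142^{n(R_{v_j}-4\delta)}$.

\emph{First round.} Each $v_j$, $j\ge1$, measures everything it holds with a sign matrix $M_j$ having $qK$ rows. Put $J_j=(\rho_j^{\otimes n})^{\gamma_j/2}$ and
\[
\CM_j(Z)=M_j\big(U_j^{\otimes n}ZU_j^{\dagger\otimes n}\otimes\pi_{k_j}\big)M_j^\dagger .
\]
Define $X_1=\rho_1^{\otimes n}$ and $X_{j+1}=\CM_j(J_jX_jJ_j)$. The operator $X_j$ acts on the outputs of $v_1,\dots,v_{j-1}$ and on $W_j^{\otimes n}$. By (\ref{eq:bal}), applying all the $M_j$ and tracing out $s$ leaves the operator $c^{2n}X_{\ell+1}$. Set
\[
\omega_j=\pi_{qK}^{\otimes(j-1)}\otimes\rho_j^{\otimes n},\qquad
\mu_j=\tfrac14\,2^{-n(\gamma_jS_j+(\gamma_j+2)\delta)} .
\]
We construct $Y_j\ge0$, depending only on $M_1,\dots,M_{j-1}$, such that
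\begin{equation}
\label{eq:inv}
X_j\ge\mu_1\cdots\mu_{j-1}Y_j,\quad\Ex\|Y_j-\omega_j\|_1\text{ is negligible}.
\end{equation}

Take $Y_1=X_1$. Given $Y_j$, let $a\le b$ be the numbers $(qK)^{1-j}2^{-n(S_j\pm\delta)}$. By Hoeffding's inequality, the weight $\varepsilon_0$ of $\omega_j$ outside $[a,b]$ is negligible. Apply Lemma~\ref{lm:filter} with $\varepsilon=\varepsilon_0+\|Y_j-\omega_j\|_1$. Since $J_j$ acts as $((qK)^{j-1}\omega_j)^{\gamma_j/2}$, we obtain $Y_j'\ge0$ with
\[
J_jY_jJ_j\ge\mu_jY_j'.
\]
By Jensen's inequality, $\Ex\|Y_j'-\omega_j\|_1$ is negligible. Put $Y_{j+1}=\CM_j(Y_j')$. The operator inequality in (\ref{eq:inv}) follows because $\CM_j$ is positive.

As $M_j$ is independent of $Y_j'$, by (\ref{eq:contract}) it remains to show that $\Ex\|\CM_j(\omega_j)-\omega_{j+1}\|_1$ is negligible. The state $\sigma=U_j\rho_jU_j^\dagger$ has entropy $S_j$, and by (\ref{eq:flow}) its marginal on $W_{j+1}$ is $\rho_{j+1}$. Remove the eigenvalues of $\sigma^{\otimes n}$ above $2^{-n(S_j-\delta)}$. Then project the bond onto the typical subspace of $\rho_{j+1}^{\otimes n}$, of dimension at most $2^{n(S_{j+1}+\delta)}$. By Hoeffding's inequality and gentle measurement, the result $\tau$ is negligibly far from $\sigma^{\otimes n}$ in trace norm. For $X=\tau\otimes\pi_{k_j}$, the bound in Lemma~\ref{lm:sign}(a) is at most
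\[
\big(2qK\,2^{n(S_{j+1}+\delta)}2^{-n(S_j-\delta)}/k_j\big)^{1/2}\le\big(2\cdot2^{-n\delta}\big)^{1/2}.
\]
Another use of (\ref{eq:contract}) completes the induction.

By Markov's inequality, for at least half of the choices of $M_1,\dots,M_\ell$, the operator $Y=Y_{\ell+1}$ is within a negligible trace distance $\varepsilon$ of $\pi_{qK}^{\otimes\ell}$. Fix such a choice. Let $N$ be the positive part of $I-(qK)^\ell Y$. Then
\[
(qK)^\ell Y\ge I-N,\quad0\le N\le I,\quad\tr N\le\varepsilon(qK)^\ell .
\]

\emph{Second round.} This round makes the conversion exact. Each $v_j$, $j\ge1$, measures its output with a sign matrix $L_j$ having $K$ rows. Put $L=L_1\otimes\dots\otimes L_\ell$. We bound $LNL^\dagger$ by iterating Lemma~\ref{lm:sign}(b), as is done for Khintchine inequalities in~\cite{HP}.

Let $N_j$ be $N$ conjugated by $L_1,\dots,L_j$, and let
\[
b_j=\max_{T\subseteq\{j+1,\dots,\ell\}}K^{-|T|}\,\|\tr_TN_j\| .
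\]
Then $b_0\le q^\ell\max(1/q,\varepsilon)$. Apply Lemma~\ref{lm:sign}(b) with $u=n^2$ to $L_j$ and $\tr_TN_{j-1}$, for each $j$ and each $T\subseteq\{j+1,\dots,\ell\}$. All dimensions are $2^{O(n)}$. So with probability tending to $1$, we have $b_j\le n^2b_{j-1}$ and $L_jL_j^\dagger\ge\frac q2I$ for all $j$. In that event $\|LNL^\dagger\|=b_\ell=o(q^\ell)$, and for large $n$,
\[
LYL^\dagger\ge\frac{(q/2)^\ell-o(q^\ell)}{(qK)^\ell}\,I\ge2^{-\ell-1}\pi_K^{\otimes\ell}.
\]

\emph{The source.} For at least a quarter of all choices of sign matrices, the resulting vector has reduced operator at least $p\,\pi_K^{\otimes\ell}$ on $V\setminus\{s\}$, where $p=2^{-\ell-1}c^{2n}\mu_1\cdots\mu_\ell$. The source is told the outcomes. By the Schmidt decomposition, it can apply a contraction that maps this vector to $\sqrt p\,\Sigma_{(K,\dots,K)}$. The total success probability is at least $p/4\ge2^{-n(r+O(\delta))}$. Since $\delta$ is arbitrary, the lemma follows.
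\end{IEEEproof}

\subsection{Completing the proof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Write $h\cdot R=\sum_vh(v)R_v$.

1. We show that for every pure state $\psi$ on $V$ and every potential $h$,
\begin{equation}
\label{eq:support}
\sup_{(r,R)\in\CB(\psi)}(h\cdot R-r)=\Gamma_h(\psi).
\end{equation}
By Lemma~\ref{lm:basic},
\[
\Gamma_h(\psi^{\otimes n}\otimes\Sigma_k)\le n\Gamma_h(\psi)+\sum_vh(v)\log k_v ,
\]
so Lemma~\ref{lm:converse} gives the inequality $\le$.

For the reverse, let $\eta>0$ and $h'(v_j)=h(v_j)+j\eta$. Take the balanced factorization for $h'$ from Lemma~\ref{lm:balanced}. Its cost for $h$ is at most its cost $\log c^2$ for $h'$. Its pair (\ref{eq:point}) satisfies $h\cdot R=\sum_j\gamma_jS_j$, where the $\gamma_j$ are the gaps of $h$. Hence
\[
h\cdot R-r=\log c^2-\eta\sum_jS_j\ge\Gamma_h(\psi)-\eta\sum_jS_j .
\]
The $S_j$ are bounded by the logarithms of the Schmidt ranks of $\psi$. Letting $\eta\to0$ proves (\ref{eq:support}). It also shows that bonds of these dimensions suffice in (\ref{eq:gamma}).

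2. By (\ref{eq:support}), $\Gamma_h$ is convex in $h$ and independent of how ties are broken. Running protocols in parallel gives $\CB(\phi)+\CB(\phi')\subseteq\CB(\phi\otimes\phi')$, so $\Gamma_h$ is superadditive. With Lemma~\ref{lm:basic} we get
\[
\Gamma_h(\psi)=\sum_e\Gamma_h(\psi_e).
\]

3. A pair outside $\CB(\psi)$ is strictly separated from it by a functional $h\cdot R-ar$. The monotonicity of $\CB(\psi)$ forces $h\ge0$ and $a\ge0$. Since $r\ge0$ on $\CB(\psi)$, a small increase of $a$ preserves the separation. Rescaling to $a=1$, we see that the pair violates (\ref{eq:main}). So every pair satisfying (\ref{eq:main}) lies in $\CB(\psi)$.

4. It remains to remove the borrowing. Let $(r,R)\ge0$ satisfy (\ref{eq:main}). Suppose that $\psi=\psi'\otimes\psi''$ across a proper subset $C\ni s$, with $\psi'$ on $C$. Potentials equal to $0$ on $C$ and to a large constant elsewhere have $\Gamma_h(\psi)=0$, so $R_v=0$ outside $C$. Potentials vanishing outside $C$ give (\ref{eq:main}) for $\psi'$. By induction on $|V|$, we may therefore assume that $\psi$ is entangled across every bipartition.

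By (\ref{eq:zero}), applied to each sink in turn, some fixed number $a$ of copies of $\psi$ yields $\Sigma_{(2,\dots,2)}$ with certainty. Fix $\delta>0$ and a protocol as in the definition of $\CB(\psi)$, with block length $n_0\ge1/\delta$. Put $b=\lceil\delta n_0\rceil+1\le3\delta n_0$. After running the protocol, spend $ab$ further copies to raise the dimension of each pair to
\[
2^bk_v'\ge k_v\lceil2^{n_0R_v}\rceil .
\]
By Nielsen's theorem, we recover $\Sigma_k$ and keep pairs of dimensions $\lceil2^{n_0R_v}\rceil$. This stage uses at most $n_0(1+3a\delta)$ copies, and it succeeds with probability at least $2^{-n_0(r+\delta)}$.

Given $n$ copies, create $\Sigma_k$ from a number of copies independent of $n$, and repeat the stage as often as possible. All stages succeed with probability at least $2^{-n(r+\delta)}$. The limiting rates are at least $R_v/(1+3a\delta)$. As $a$ does not depend on $\delta$, the pair $(r,R)$ is achievable.
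\end{IEEEproof}

We remark that every balanced factorization attains the infimum in (\ref{eq:gamma}). Indeed, its pair (\ref{eq:point}) has $h\cdot R-r=\log c^2$, so (\ref{eq:support}) gives $\log c^2\le\Gamma_h(\psi)$. This remark and the bound on the bond dimensions apply to each link separately, since a link can be regarded as a network whose source is its lowest vertex.

\section{Some particular networks}
\label{sec:examples}

Suppose that every link is an edge $e=\{v,w\}$, with reduced state $\rho_e$ at either end. Put $\gamma_e=|h(v)-h(w)|$. By Lemma~\ref{lm:basic}(c), formula (\ref{eq:onesink}) becomes
\begin{equation}
\label{eq:edges}
\log\CR(\Net,r)=\inf_{h}\frac{r+\sum_e\gamma_eH_{1/(1+\gamma_e)}(\rho_e)}{h(t)} .
\end{equation}

For maximally entangled edges the sum is $\sum_e\gamma_e\log d_e$. Integrating over the cuts $\{v:h(v)\le x\}$ for $0\le x<h(t)$ shows that it is at least $h(t)\log\MC(\Net)$. Equality holds when $h$ is $0$ on the source side of a minimum cut and constant on the other side. Letting that constant grow gives $\CR(\Net,r)=\MC(\Net)$ for every $r$. By (\ref{eq:limit}), this recovers (\ref{eq:source}).

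For other states, potentials with more than two values are needed. Let $\Net_m$ be a path of $m$ identical edges from $s$ to $t$. The function $\gamma H_{1/(1+\gamma)}(\rho)$ is convex and nondecreasing in $\gamma$, so equal steps are optimal in (\ref{eq:edges}). Hence
\[
\CR(\Net_m,r)=\CR(\Net_1,r/m),
\]
while the cut through a single edge gives only the bound $\CR(\Net_1,r)$.

For a multipartite example, take the W state on $v_0,\dots,v_\ell$, the uniform superposition of the positions of one excitation. We claim that
\begin{equation}
\label{eq:W}
\Gamma_h(\mathrm W)=\max_p\Big[H(p)+\sum_{j=1}^\ell\gamma_jH(q_j)\Big]-\log(\ell+1).
\end{equation}
Here $p$ ranges over distributions on $\{0,\dots,\ell\}$, and $q_j$ is the binary distribution $(\sum_{i<j}p_i,\sum_{i\ge j}p_i)$.

To see this, let $q_j(i)$ be the entry of $q_j$ that contains $p_i$. The maximizer is interior, because the objective is concave and $H(p)$ has infinite slope at the boundary. The Lagrange conditions say that $p_i\prod_jq_j(i)^{\gamma_j}$ is a constant $z$. Averaging logarithms shows that the maximum is $-\log z$.

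Now take the one-excitation state with amplitudes $\sqrt{p_i}$. Its Schmidt decompositions give isometries $U_j$ and states $\rho_j$ with spectra $q_j$ that satisfy (\ref{eq:flow}). Inserting the factors $\rho_j^{\gamma_j/2}$ makes every amplitude equal to $\sqrt z$. This is a balanced factorization of the W state with $c^{-2}=(\ell+1)z$, which proves (\ref{eq:W}).

Our proofs use the purity of the links and the presence of a single source. We do not treat mixed links, approximate conversions, or the analogue of Theorem~\ref{th:direct} for several sinks.

\end{document}
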